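\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rpr}{r^{\mathrm{pr}}}
\newcommand{\ron}{r^{\mathrm{on}}}
\newcommand{\rdp}{r^{\mathrm{dp}}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\rk}{\mathrm{rk}}

\begin{document}
\title{Prophet Inequalities for a Distributionally Robust Seller\\ under Downward-Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller receives $n$ independent nonnegative offers in a known order and may accept any set of them from a downward-closed family. The distribution of each offer is only known to lie in an ambiguity set, from which nature chooses adversarially before the sale starts. We compare the seller's maximin payoff with the worst-case payoff of a prophet who faces the same ambiguity but sees all values. For every constraint and all ambiguity sets of finite-mean distributions, we prove that the ratio is $O(\log^2 n\,(\log\log n)^2)$. Up to powers of $\log\log n$ this is best possible, even when the distributions are known. The result does not come from a saddle point: the maximin and minimax payoffs can differ by a factor $\Omega(\log n/\log\log n)$. Nor does it come from robust dynamic programming, which solves the single-item problem. We show that, for each constraint, the guarantee of the robust recursion is within a factor $1-1/e$ of the ex-ante prophet ratio. Under mean-variance-support information, its value can be polynomially smaller than the maximin payoff. The recursion does secure the optimal fraction $1/2$ for matroids, and its exact guarantee for $k$ identical items is $1-(k/(k+1))^k$.
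\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who receives offers one at a time must weigh each of them against offers that have not yet arrived. Prophet inequalities bound the cost of this lack of foresight. They are available for a wide range of constraints on which offers can be accepted together, usually under the assumption that the seller knows, or can sample from, all value distributions.

Kleer and van Leeuwaarden \cite{KvL} study a seller who only knows that each distribution belongs to an ambiguity set, described for instance by a mean, a variance and a range. For a single item, they show that a robust backward recursion gives the maximin stopping rule for arbitrary ambiguity sets. They ask to what extent a distributionally robust prophet inequality is possible, and what happens when several offers can be accepted subject to a combinatorial constraint. We take up the two questions together, for arbitrary ambiguity sets and arbitrary downward-closed constraints.

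The model is as follows. Offers $1,\dots,n$ arrive in this order, and each must be accepted or rejected on arrival. The accepted set must belong to a family $\F\subseteq 2^{[n]}$ that is closed under taking subsets. We assume that $\F$ contains all singletons, and write $k$ for the largest size of a set in $\F$. For every $i$ the seller knows a nonempty set $\cP_i$ of distributions on $[0,\infty)$ with finite mean. No convexity, compactness or other structure is required. The seller announces a randomized online policy $\tau$. Nature then chooses a \emph{profile} $\Prob=(\Prob_1,\dots,\Prob_n)\in\cP_1\times\dots\times\cP_n$, and the values $X_i\sim\Prob_i$ are drawn mutually independently. Let $X_\tau$ be the total value accepted by $\tau$, and let
\[
f(x)=\max_{S\in\F}\sum_{i\in S}x_i
\]
be the best total value in hindsight. We consider the three quantities
\begin{equation}\label{eq:values}
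r^*=\sup_\tau\inf_{\Prob}\E_\Prob[X_\tau],\qquad
\ron=\inf_{\Prob}\sup_\tau\E_\Prob[X_\tau],\qquad
\rpr=\inf_{\Prob}\E_\Prob[f(X)].
\end{equation}
These are the payoffs guaranteed to the robust seller, to an online seller who is told the distributions, and to a prophet who is told the values. Clearly $r^*\le\ron\le\rpr$.

By a \emph{robust prophet inequality} we mean an upper bound on $\rpr/r^*$, so that seller and prophet are both judged by the maximin criterion. A comparison profile by profile cannot work for arbitrary ambiguity sets. If they contain all point masses, it amounts to fully adversarial online selection, where the ratio is $n$ already for one item.

For one item, nature's choices in the recursion of \cite{KvL} do not depend on the history. Hence $r^*=\ron$, and the classical prophet inequality \cite{KS,SC} gives $\rpr\le 2r^*$. Our main result covers every constraint.

\begin{theorem}[Robust prophet inequality]\label{thm:main}
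Let $\F$ be any downward-closed family and let $\cP_1,\dots,\cP_n$ be any ambiguity sets as above. Put $D=\lceil\log_2(4k)\rceil$, $J=\lceil\log_2\log_2(4n)\rceil$ and $M=2^J$. Then
\[
\rpr\le 144\,D\,M\,(J+1)(J+2)\;r^*.
\]
In particular, $\rpr\le O\big(\log(2k)\,\log n\,(\log\log n)^2\big)\, r^*$.
\end{theorem}

When every $\cP_i$ is a singleton we are in the Bayesian setting, where Rubinstein \cite{Rub} proved the bound $O(\log(2k)\log n)$. Rubinstein and Singla \cite[Theorem 5.2]{RS} constructed Bayesian instances in which the ratio is $\Omega((\log n/\log\log n)^2)$. The largest value of $\rpr/r^*$ over all instances with $n$ offers is therefore
\[
(\log n)^{2+o(1)} .
\]
So in the worst case over constraints, arbitrary ambiguity changes the prophet inequality by at most a power of $\log\log n$.

One might try to deduce Theorem \ref{thm:main} from the Bayesian result by playing optimally against a worst-case profile. This works for one item, but in general the game is far from having a saddle point.

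\begin{theorem}[No approximate saddle point]\label{thm:gap}
For every integer $h\ge2$ there is an instance with $n\le 2h^{2h}$ offers, and three distributions in each ambiguity set, such that $r^*\le 3$ and $\ron\ge h/4$. Thus $\ron/r^*$ can be of order $\log n/\log\log n$.
\end{theorem}

The proof of Theorem \ref{thm:main} is given in Section \ref{sec:main}; we describe the idea here. The seller fixes a price and secretly draws a random feasible set, the \emph{plan}. An offer above the price is accepted only if it leaves room for the remainder of the plan. Nature can hurt this policy only to the extent that the seller's decisions reveal the plan, which we control by an entropy argument. Two losses then have to be balanced. If the policy tolerates an error of a factor $2^b$ in the probability that an offer exceeds the price, then each acceptance may reveal $O(b)$ bits. On the other hand, against any mixed strategy of nature, there is a reference profile that overestimates each such probability by at most this factor with probability about $b/\log n$. A counting argument produces a good plan for some value of $b$, and the two factors $b$ cancel.

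\subsection{The reach of the robust recursion}\label{sec:results}

The recursion of \cite{KvL} has a natural extension to several offers. Define the \emph{worst-case surplus}
\[
\varphi_i(t)=\inf_{\Prob_i\in\cP_i}\E[(X_i-t)^+],\qquad t\ge0 .
\]
Write $A+i$ for $A\cup\{i\}$. For a feasible set $A\subseteq[i-1]$, put $V_i(A)=V_{i+1}(A)$ if $A+i\notin\F$, and otherwise
\begin{equation}\label{eq:dp}
V_i(A)=\inf_{\Prob_i\in\cP_i}\E\big[\max\{V_{i+1}(A),\,X_i+V_{i+1}(A+i)\}\big]=V_{i+1}(A)+\varphi_i(T_i(A)).
\end{equation}
Here $V_{n+1}\equiv0$ and $T_i(A)=V_{i+1}(A)-V_{i+1}(A+i)$. The policy with thresholds $T_i(A)$ guarantees $\rdp=V_1(\emptyset)$, so $\rdp\le r^*$. For one item equality holds \cite[Theorem 1.1]{KvL}.

Let $\beta(\F)$ be the infimum of $\rdp/\rpr$ over all ambiguity sets with $\rpr>0$. This ratio is governed by a Bayesian quantity. Let $\alpha(\F)$ be the \emph{ex-ante prophet ratio} of $\F$, the largest fraction of the ex-ante relaxation (see Section \ref{sec:prelim}) that an online seller with known distributions can always obtain in the given order.

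\begin{theorem}[Guarantee of the robust recursion]\label{thm:dp}
For every downward-closed $\F$,
\[
(1-1/e)\,\alpha(\F)\le\beta(\F)\le\alpha(\F),
\]
and neither constant can be improved uniformly in $\F$. If all $\varphi_i$ are convex, then $\rdp\ge\alpha(\F)\,\rpr$.
\end{theorem}

Every ex-ante prophet inequality thus has a robust counterpart. The convexity condition holds for the set $\cP(\mu,\sigma^2,L)$ of all distributions on $[0,L]$ with mean $\mu$ and variance $\sigma^2$, so for this information nothing is lost. However, $\alpha(\F)$ can be polynomially small, and the recursion may then greatly underestimate what the seller can guarantee. This already happens for the ambiguity set $\cP(\mu,\sigma^2,L)$ studied in \cite{BH,KvL}.

\begin{theorem}[Ambiguity set $\cP(\mu,\sigma^2,L)$]\label{thm:mvs}
Let $s\ge2$ be an integer. Divide $n=s^3$ offers into $s$ blocks of size $s^2$, and let $\F$ consist of the sets of at most $s$ offers from a single block. If $\cP_i=\cP(1,s,s^2)$ for all $i$, then $\rdp\le 3s+2$ and $\rpr\ge s^{3/2}/24$. Consequently $r^*/\rdp\ge n^{1/6-o(1)}$.
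\end{theorem}

For matroids and for identical items we determine the guarantee exactly.

\begin{theorem}[Matroids and $k$ items]\label{thm:matroid}
The following hold for arbitrary ambiguity sets.
\begin{enumerate}
\item[(i)] If $\F$ is a matroid, then $\rdp\ge\rpr/2$. The constant is optimal, also for $r^*$.
\item[(ii)] If $\F$ consists of all sets of size at most $k$, then $\rdp\ge\big(1-(\tfrac{k}{k+1})^k\big)\rpr$. For every $k$, this constant is optimal for $\rdp$ as $n\to\infty$, and no constant above $1-1/e$ holds for $r^*$.
\end{enumerate}
\end{theorem}

With known distributions the ratio for $k$ items tends to $1$ as $k$ grows \cite{Alaei}. By (ii), under arbitrary ambiguity it tends to $1-1/e$.

\subsection{Related work and further discussion}\label{sec:relwork}

Maximin stopping with moment information goes back to Boshuizen and Hill \cite{BH}, and our model is the multiple-offer version of that in \cite{KvL}. The recursion \eqref{eq:dp} is an instance of robust dynamic programming \cite{Iyengar,NEG}. It is known that static and dynamic formulations of multistage robust problems can have different values; see Xin and Goldberg \cite{XG} and Pichler and Shapiro \cite{PS}. Theorem \ref{thm:mvs} shows that in online selection the gap can be polynomial.

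Several other forms of limited information have been considered for prophet inequalities. They include samples \cite{AKW}, inaccurate priors \cite{DK}, adversarially increased values \cite{ISW,AGMS}, and knowledge of the distribution or the mean of the maximum \cite{KN,FJWX}. For a single item, Correa et al.\ \cite{CCLVZ} show that moment information gives the ratio $\Theta(\log n)$ against the prophet's value under the \emph{true} distributions; see also Cristi, Russo and Zhang \cite{CRZ}. That benchmark is more demanding than $\rpr$, so their lower bounds do not apply here. We know of no earlier polylogarithmic bound on $\rpr/r^*$ for general constraints and general ambiguity sets. For the Bayesian problem with general constraints we refer to \cite{Rub,RS,Zhang}.

Our proofs use several existing ideas. The reduction to $O(\log k)$ prices is from \cite{Rub}. The algorithms in \cite{Rub,RS} also keep their choices compatible with a sampled solution, and pay $O(\log n)$ per accepted element in a union bound. Their analysis relies on the sample being representative of the real input, which fails in our setting. We use instead the Donsker--Varadhan inequality, in the way it is used to control selection bias by Russo and Zou \cite{RZ}. Lemma \ref{lem:container} is a fingerprint-and-container argument in the tradition of \cite{KW,BMS,ST}; containers built from the hard-core model appear in Campos and Samotij \cite{CS}.

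The policy in Theorem \ref{thm:matroid}(i) is the surplus-based decomposition that Kalantarzadeh and Pashkovich \cite{KP} developed for known distributions; see also Abdi et al.\ \cite{ABHM}. Our only addition there is that it works with the possibly nonconvex functions $\varphi_i$. The constant in Theorem \ref{thm:matroid}(ii) is familiar from online $b$-matching \cite{KPr}.

Theorem \ref{thm:main} is an existence result. Its proof uses the minimax theorem and sampling from $\F$, and we make no claim about computation. The right power of $\log\log n$ is open. So is the worst case of $\ron/r^*$, which by our results lies between $\Omega(\log n/\log\log n)$ and $(\log n)^{2+o(1)}$.

\subsection{Technical preliminaries}\label{sec:prelim}

For $w\in\R^n_{\ge0}$ and $S\subseteq[n]$ we write $|w|=\sum_i w_i$ and $w^S=\prod_{i\in S}w_i$. The sets $S_{<i}$, $S_{>i}$ and $S_{\ge i}$ are the parts of $S$ before $i$, after $i$, and from $i$ on. Shannon entropy $H(\cdot)$ is measured in nats. A Bernoulli variable with parameter $x$ has entropy at most $x\ln(e/x)$.

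Each $\varphi_i$ is nonincreasing, $1$-Lipschitz and tends to $0$ at infinity. Backward induction in \eqref{eq:dp} shows that $V_i(A)$ is nonincreasing in $A$, so that $T_i(A)\ge0$. It also gives the following two facts.
\begin{enumerate}
\item[(R1)] The value $\rdp$ depends on the ambiguity sets only through the functions $\varphi_i$, and is nondecreasing in them. For singleton ambiguity sets it is the optimal online payoff.
\item[(R2)] The value $\rdp$ is the largest payoff the seller can guarantee against an \emph{adaptive} nature, which chooses $\Prob_i\in\cP_i$ after seeing the history before offer $i$. The thresholds $T_i(A)$ guarantee it, and nature holds any policy arbitrarily close to it by nearly attaining the infima in \eqref{eq:dp}.
\end{enumerate}

For functions $\varphi=(\varphi_1,\dots,\varphi_n)$ let
\[
\EA(\varphi)=\inf_{t\in\R^n_{\ge0}}\Big\{f(t)+\sum_{i}\varphi_i(t_i)\Big\}.
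\]
Since $f(X)\le f(t)+\sum_i(X_i-t_i)^+$ and nature chooses each $\Prob_i$ separately,
\begin{equation}\label{eq:ea}
\rpr\le\EA(\varphi).
\end{equation}
Now consider known distributions $\Q_i$, with $\psi_i(t)=\E_{\Q_i}[(X_i-t)^+]$. The value collected on the top $x$-quantile of $\Q_i$ is $R_i(x)=\inf_{t\ge0}\{tx+\psi_i(t)\}$. By the minimax theorem \cite{Sion}, $\EA(\psi)$ is the maximum of $\sum_iR_i(x_i)$ over the convex hull of the indicator vectors of $\F$. This is the usual ex-ante relaxation \cite{Alaei,LS}. The ratio $\alpha(\F)$ is the infimum, over all $\Q$ with $\EA(\psi)>0$, of the optimal online payoff divided by $\EA(\psi)$.

Our examples use \emph{spikes}. For a small $\epsilon>0$, a spike of mean $m$ equals $m/\epsilon$ with probability $\epsilon$ and is $0$ otherwise. If each $X_i$ is a constant $c_i\ge0$ plus an independent spike of mean $m_i\ge0$, then
\begin{equation}\label{eq:spike}
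\E[f(X)]\ge(1-\epsilon)^n\Big(f(c)+\sum_i m_i\Big).
\end{equation}
To see this, keep only the events that no spike occurs and that exactly one occurs.

\subsection{Outline}
Section \ref{sec:main} deals with the maximin payoff and contains the proofs of Theorems \ref{thm:main} and \ref{thm:gap}. Section \ref{sec:dp} deals with the robust recursion and contains the proofs of Theorems \ref{thm:dp}, \ref{thm:mvs} and \ref{thm:matroid}.

\section{The robust prophet inequality}\label{sec:main}

In Sections \ref{sec:count} and \ref{sec:plan} every offer is either \emph{active} or not, and the goal is to accept many active offers. Values and ambiguity sets return in Section \ref{sec:proofmain}.

\subsection{Counting feasible sets}\label{sec:count}

For $w\in\R^n_{\ge0}$ define
\[
Z(w)=\sum_{S\in\F}w^S,\qquad \Phi(w)=\log_2Z(w).
\]
The \emph{Gibbs distribution} with weights $w$ gives probability $w^S/Z(w)$ to each $S\in\F$.

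\begin{lemma}\label{lem:basic}
The following hold for every nonempty downward-closed family.
\begin{enumerate}
\item[(a)] $\Phi(2w)\le2\Phi(w)$.
\item[(b)] If $S$ has the Gibbs distribution with weights $w$, then $\E|S|\le\Phi(w)$.
\item[(c)] If the offers are active independently with probabilities $p_i$, then the expected size of a largest feasible set of active offers is at most $\Phi(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By downward closure, $Z(2w)=\sum_{S\in\F}\sum_{T\subseteq S}w^Tw^{S\setminus T}\le Z(w)^2$, which is (a). Jensen's inequality gives $2^{\E|S|}\le\E[2^{|S|}]=Z(2w)/Z(w)\le Z(w)$, which is (b). For (c), if the largest feasible set of active offers has size $N$, then there are at least $2^N$ feasible sets of active offers. Hence $2^{\E N}\le\E[2^N]\le Z(p)$.
\end{proof}

The next lemma says that either $\Phi$ stays large when all weights are scaled down, or most of $\Phi$ is carried by offers of small total weight. A \emph{restriction} of $p$ is a vector $p|_C$ obtained by setting the coordinates outside some set $C$ to zero.

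\begin{lemma}\label{lem:container}
Let $p\in\R^n_{\ge0}$, $b\ge1$ and $g=\Phi(2^{-b}p)$. There is a restriction $p'$ of $p$ with
\[
|p'|\le4^bg\qquad\text{and}\qquad\Phi(p')\ge\Phi(p)-2g .
\]
\end{lemma}
\begin{proof}
Put $w=2^{-b}p$. For $T\subseteq[n]$, let $Z_T$ be the sum of $w^U$ over all $U\subseteq[n]\setminus T$ with $T\cup U\in\F$. For $T\in\F$ we have $1\le Z_T\le Z_\emptyset=2^g$, and we define
\[
C(T)=\{i\notin T: Z_{T+i}\ge2^{-b}Z_T\}.
\]
The sets $U$ in the definition of $Z_T$ form a downward-closed family. Applying Lemma \ref{lem:basic}(b) to this family gives
\[
\sum_{i\notin T}w_i\frac{Z_{T+i}}{Z_T}=\frac{1}{Z_T}\sum_U|U|\,w^U\le\log_2Z_T\le g .
\]
It follows that $\sum_{i\in C(T)}w_i\le2^bg$, and so $\sum_{i\in C(T)}p_i\le4^bg$.

Given $S\in\F$, start with $T=\emptyset$. As long as some element of $S\setminus T$ lies outside $C(T)$, add it to $T$. Each step divides $Z_T$ by more than $2^b$. The final set $T\subseteq S$ therefore satisfies $b|T|\le g$ and $S\setminus T\subseteq C(T)$. For such $T$ we have $p^T\le2^gw^T$. Grouping the sets $S$ by their final $T$, we obtain
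\[
Z(p)\le\sum_{T\in\F:\;b|T|\le g}p^T\,Z(p|_{C(T)})\le2^{2g}\max_{T\in\F}Z(p|_{C(T)}).
\]
Take $p'=p|_{C(T)}$ for a maximizing $T$.
\end{proof}

Recall that $M=2^J$, and note that $2^M\ge4n$.

\begin{lemma}\label{lem:weights}
For every $p\in[0,1]^n$ there are $b\in\{1,2,4,\dots,M\}$ and $w\in\R^n_{\ge0}$ such that
\[
w\le2^{-b}p,\qquad\Phi(w)\ge\frac{\Phi(p)}{2(J+1)},\qquad|w|\le8^b\,\Phi(w).
\]
\end{lemma}
\begin{proof}
Let $b_j=2^j$ and $p^{(J)}=p$. For $j=J,\dots,1$, let $p^{(j-1)}$ be the restriction obtained by applying Lemma \ref{lem:container} to $p^{(j)}$ and $b_j$. Write $g_j=\Phi(2^{-b_j}p^{(j)})$ for $j=0,\dots,J$. By Lemma \ref{lem:basic}(a) we have $\Phi(p^{(0)})\le2g_0$, and hence $\Phi(p)\le2\sum_{j=0}^Jg_j$.

Choose $j$ with $g_j$ maximal, and let $b=b_j$ and $w=2^{-b}p^{(j)}$. The first two claims follow. If $j<J$, then
\[
|w|\le2^{-b}\,4^{2b}g_{j+1}\le8^bg_j .
\]
If $j=J$, then $|w|\le n2^{-M}\le1$. Since singletons are feasible, $\Phi(w)\ge\log_2(1+|w|)\ge|w|$.
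\end{proof}

\subsection{Selling with a hidden plan}\label{sec:plan}

We now turn such weights into a policy that does not know the true activation probabilities $q_i$. Every offer with $q_i\ge w_i$ contributes a fixed amount to its guarantee, whatever nature does with the other offers.

\begin{lemma}\label{lem:plan}
Let $b\ge1$ and $w\in[0,1]^n$ satisfy $|w|\le8^b\Phi(w)$. There are a randomized online policy and a vector $y\in\R^n_{\ge0}$ with $|y|\ge\Phi(w)/(18b)$ that have the following property. The policy accepts a feasible set $A$ of active offers. For every $q\in[0,1]^n$, if the offers are active independently with probabilities $q_i$, then
\[
\E|A|\ge\sum_{i:\;q_i\ge w_i}y_i .
\]
\end{lemma}
\begin{proof}
Let $\eta=8^{-b}/16$, and let $\xi_i$ be the indicator that offer $i$ is active. The seller draws a plan $S$ from the Gibbs distribution with weights $w$, independently of $\xi$. When offer $i$ arrives, the seller computes
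\[
O_i=\one\big[A_{<i}\cup\{i\}\cup S_{>i}\in\F\big],\qquad o_i=\Pr\big(O_i=1\mid\xi_1,\dots,\xi_{i-1},A_{<i}\big),
\]
and accepts if and only if $\xi_i=1$, $O_i=1$ and $o_i\ge\eta$. For fixed $\xi_1,\dots,\xi_{i-1}$, the set $A_{<i}$ is a function of $S$. Thus $o_i$ is a conditional probability over $S$ alone, and the policy does not depend on $q$.

By induction, $A_{<i}\cup S_{\ge i}\in\F$ for all $i\le n+1$. Hence $A\in\F$, and
\begin{equation}\label{eq:planok}
i\in S\ \Longrightarrow\ O_i=1 .
\end{equation}
Define
\[
\pi_i=\Pr(i\in S\mid S_{>i}),\qquad\gamma_i=\E\Big[\one[i\in S]\,\ln\Big(1+\frac{ew_i}{\pi_i}\Big)\Big].
\]
Note that $\pi_i$ and $w_i$ are almost surely positive when $i\in S$. The analysis has three steps.

\medskip\noindent\emph{Step 1: the plan is rich.}
By the chain rule for entropy, applied in the order $n,\dots,1$,
\[
H(S)\le\sum_i\E\big[\pi_i\ln(e/\pi_i)\big]=\E\sum_{i\in S}\ln(e/\pi_i).
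\]
For the Gibbs distribution, $\ln Z(w)=H(S)+\E\sum_{i\in S}\ln w_i$. Therefore
\begin{equation}\label{eq:rich}
\sum_i\gamma_i\ge\E\sum_{i\in S}\ln\frac{ew_i}{\pi_i}\ge\ln Z(w)=\Phi(w)\ln2 .
\end{equation}

\medskip\noindent\emph{Step 2: the decisions reveal little.}
The variables $\xi_i,\dots,\xi_n$ are independent of $(S,\xi_1,\dots,\xi_{i-1})$. Given the whole vector $\xi$ and $A_{<i}$, the event $i\in A$ therefore has probability $a_i=\xi_i\,o_i\,\one[o_i\ge\eta]$. This number is either $0$ or at least $\eta$. The chain rule, now in the order $1,\dots,n$, gives
\begin{equation}\label{eq:leak}
H(A\mid\xi)\le\sum_i\E\big[a_i\ln(e/a_i)\big]\le\ln(e/\eta)\,\E|A| .
\end{equation}
Also $\Pr(i\in A)=q_i\,\E\big[o_i\one[o_i\ge\eta]\big]$. So if $q_i\ge w_i$, then
\begin{equation}\label{eq:open}
w_i\,\E[O_i]=w_i\,\E[o_i]\le\Pr(i\in A)+\eta w_i .
\end{equation}

\medskip\noindent\emph{Step 3: change of measure.}
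Fix a set $G\subseteq\{i:q_i\ge w_i\}$. For a deterministic set $B\subseteq[n]$, let $O_i^B=\one[B_{<i}\cup\{i\}\cup S_{>i}\in\F]$ and
\[
\Lambda(B,S)=\prod_{i\in G\cap S}\Big(1+\frac{ew_iO_i^B}{\pi_i}\Big)\prod_{i\in G}\exp\big(-ew_iO_i^B\big).
\]
Both $O_i^B$ and $\pi_i$ are functions of $S_{>i}$. Given $S_{>i}$, the factor belonging to an index $i\in G$ has expectation at most $(1+ew_iO_i^B)\exp(-ew_iO_i^B)\le1$. Exposing $S$ in the order $n,\dots,1$ shows that $\E[\Lambda(B,S)]\le1$.

Let $\rho(B)=\Pr(A=B\mid\xi)$. Since $S$ is independent of $\xi$,
\[
\E\big[\rho(A)\Lambda(A,S)\mid\xi\big]\le\sum_B\rho(B)\,\E[\Lambda(B,S)]\le1 .
\]
Jensen's inequality now gives $\E[\ln\Lambda(A,S)]\le\E[-\ln\rho(A)]=H(A\mid\xi)$. On the other hand $O_i^A=O_i$, so by \eqref{eq:planok}
\[
\E[\ln\Lambda(A,S)]=\sum_{i\in G}\big(\gamma_i-ew_i\,\E[O_i]\big).
\]
Combining this with \eqref{eq:leak} and \eqref{eq:open}, we find
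\begin{equation}\label{eq:key}
\sum_{i\in G}(\gamma_i-e\eta w_i)\le\big(e+\ln(e/\eta)\big)\E|A|\le9b\,\E|A| ,
\end{equation}
because $e+\ln(e/\eta)=e+1+\ln16+b\ln8\le9b$.

\medskip
Finally let $y_i=(\gamma_i-e\eta w_i)^+/(9b)$, which does not depend on $q$. The bound on $\E|A|$ is \eqref{eq:key} with $G=\{i:q_i\ge w_i,\ y_i>0\}$. By \eqref{eq:rich} and the assumption on $|w|$,
\[
9b\,|y|\ge\Big(\ln2-\frac e{16}\Big)\Phi(w)\ge\frac{\Phi(w)}2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

We need one more observation. It will select the reference profile against a mixed strategy of nature.

\begin{lemma}\label{lem:reference}
Let $P$ be a random element with finite support, let $s_0,\dots,s_M$ be real functions on this support, and let $\delta_0,\dots,\delta_M>0$ sum to $1$. Then some $P^\circ$ in the support satisfies $\Pr\big(s_m(P)\ge s_m(P^\circ)\big)\ge\delta_m$ for all $m$.
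\end{lemma}
\begin{proof}
Let $B_m$ be the set of support points that violate condition $m$. If $B_m$ is nonempty, let $P'$ minimize $s_m$ over $B_m$. Then $\Pr(P\in B_m)\le\Pr(s_m(P)\ge s_m(P'))<\delta_m$. Hence the sets $B_m$ do not cover the support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\rpr>0$, and we scale so that $\rpr=1$. Let $t_\ell=2^{-\ell}$ for $\ell=0,\dots,D$.

\medskip\noindent\emph{Reduction to a mixed strategy of nature.}
Consider the deterministic policies that fix one price $t_\ell$ and base all decisions on the indicators $\one[X_i\ge t_\ell]$. There are finitely many of them, so their mixtures form a compact convex set. By the minimax theorem \cite{Sion}, it suffices to prove the following. For every finitely supported distribution $\nu$ over profiles, some mixture of these policies has expected payoff at least
\[
c=\frac1{144\,DM(J+1)(J+2)}
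\]
when $\Prob$ is drawn from $\nu$. Fix such a $\nu$. Under $\nu$, the distributions $\Prob_1,\dots,\Prob_n$ may depend on each other arbitrarily.

\medskip\noindent\emph{The reference profile.}
For a distribution $P$ on $[0,\infty)$, let $s_0(P)=\E_P[(X-1)^+]$. For $m=1,\dots,M$, let $s_m(P)$ be the largest $t\in\{0,t_1,\dots,t_D\}$ with $P(X\ge t)\ge2^{-m}$. Write $d(m)$ for the largest power of two dividing $m$, so that $\sum_{m=1}^Md(m)=M(J+2)/2$. The numbers
\[
\delta_0=\frac12,\qquad\delta_m=\frac{d(m)}{M(J+2)}\quad(m=1,\dots,M)
\]
sum to $1$. For each $i$, apply Lemma \ref{lem:reference} to the random distribution $\Prob_i$, and call the result $\Prob_i^\circ\in\cP_i$.

For $\ell=1,\dots,D$, let $p_i^\ell=\Prob_i^\circ(X_i\ge t_\ell)$ if this probability is at least $2^{-M}$, and let $p_i^\ell=0$ otherwise. We claim that for all $i$, all $\ell\ge1$ and all $b\in\{1,2,4,\dots,M\}$,
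\begin{equation}\label{eq:slack}
\nu\Big(\Prob_i(X_i\ge t_\ell)\ge2^{-b}p_i^\ell\Big)\ge\frac b{M(J+2)} .
\end{equation}
This is trivial if $p_i^\ell=0$. Otherwise, let $m$ be the least positive multiple of $b$ with $2^{-m}\le p_i^\ell$. Then $m\le M$, $d(m)\ge b$ and $2^{-m}\ge2^{-b}p_i^\ell$. Moreover $s_m(\Prob_i^\circ)\ge t_\ell$. With $\nu$-probability at least $\delta_m$ we thus have $s_m(\Prob_i)\ge t_\ell$, which implies $\Prob_i(X_i\ge t_\ell)\ge2^{-m}$. This proves \eqref{eq:slack}.

\medskip\noindent\emph{The prophet at the reference profile.}
The profile $\Prob^\circ=(\Prob_1^\circ,\dots,\Prob_n^\circ)$ need not lie in the support of $\nu$. It is nevertheless available to nature, so $\E_{\Prob^\circ}[f(X)]\ge1$. Every $x\ge0$ satisfies
\[
x\le t_D+\sum_{\ell=1}^Dt_\ell\,\one[x\ge t_\ell]+(x-1)^+ .
\]
Sum this inequality over the prophet's set. The first term contributes at most $kt_D\le1/4$. The pairs $(i,\ell)$ with $p_i^\ell=0$ contribute at most $n2^{-M}\sum_{\ell\ge1} t_\ell\le1/4$ in expectation. Applying Lemma \ref{lem:basic}(c) to the remaining pairs, we obtain
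\begin{equation}\label{eq:split}
\frac12\le\sum_{\ell=1}^Dt_\ell\,\Phi(p^\ell)+\sum_{i=1}^ns_0(\Prob_i^\circ).
\end{equation}

\medskip\noindent\emph{Case 1: the second sum in \eqref{eq:split} is at least $1/4$.}
The seller accepts the first offer of value at least $t_0=1$, and no other. Let $u$ be the probability, under a profile $\Prob$, that there is no such offer. Each offer is reached with probability at least $u$, so the expected payoff is at least
\[
(1-u)+u\sum_is_0(\Prob_i)\ge\min\Big\{1,\sum_is_0(\Prob_i)\Big\}.
\]
Choose $z_i\in[0,s_0(\Prob_i^\circ)]$ with $\sum_iz_i=1/4$. The right-hand side is at least $\sum_iz_i\one[s_0(\Prob_i)\ge s_0(\Prob_i^\circ)]$. Its mean under $\nu$ is therefore at least $\delta_0/4=1/8\ge c$.

\medskip\noindent\emph{Case 2: the first sum in \eqref{eq:split} is at least $1/4$.}
Choose $\ell$ with $t_\ell\Phi(p^\ell)\ge1/(4D)$. Let $b$ and $w$ be given by Lemma \ref{lem:weights} for $p^\ell$. The seller calls an offer active if its value is at least $t_\ell$, and runs the policy of Lemma \ref{lem:plan}. Given the plan, this is one of the deterministic policies considered above. Since $w\le2^{-b}p^\ell$, inequality \eqref{eq:slack} shows that the expected payoff under $\nu$ is at least
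\[
t_\ell\cdot\frac b{M(J+2)}\cdot|y|\ \ge\ t_\ell\cdot\frac b{M(J+2)}\cdot\frac1{18b}\cdot\frac{\Phi(p^\ell)}{2(J+1)}\ \ge\ c .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

Let $N=h^2$. The offers are the non-root nodes of the complete $N$-ary tree of depth $h$, so $N^h\le n\le2N^h$. They arrive in order of increasing depth. A set is feasible if it lies on one path from the root to a leaf. For a node $v$ of depth $j$ let $x_v=N^{-j}$, so that $\sum_vx_v=h$.

The ambiguity set of $v$ consists of the constant $1$, the Bernoulli distribution with parameter $1/N$, and a spike of mean $x_v$ with $\epsilon=1/(2n)$. A spike that occurs has value at least $2$, and $(1-\epsilon)^n\ge1/2$.

\medskip\noindent\emph{The informed seller obtains $h/4$.}
Fix a profile. If the nodes with a spike distribution have total $x$-weight at least $h/2$, then accepting the first value above $1$ yields at least $h/4$.

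Otherwise, define independent Bernoulli$(1/N)$ variables $\xi_v$ by taking $\xi_v=X_v$ at the Bernoulli nodes and a private coin elsewhere. The seller walks down the tree. Suppose that the $a$-th child $v$ of the current node arrives, that $\xi_v=1$, and that no earlier child was accepted. Then $v$ is accepted with probability $1/(2-(a-1)/N)$. By induction on $a$, every child is accepted with probability exactly $1/(2N)$. The walk moves to the accepted child, or to a uniformly random child if none was accepted.

The walk is uniform, so each node $v$ is accepted with probability $x_v/2$. An accepted node without a spike distribution has value $1$, and these nodes have total $x$-weight at least $h/2$. The payoff is again at least $h/4$.

\medskip\noindent\emph{The robust seller obtains at most $3$.}
Nature marks each offer independently with probability $1/N$. A node with a marked proper ancestor receives the spike. Any other node receives the constant $1$ if it is marked, and the Bernoulli distribution if it is not. We bound the payoff of an arbitrary policy against this random profile.

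The expected total value of all spikes is at most $\sum_vx_v\cdot h/N=1$. Next, condition on the seller's coins, on the marks and values of all nodes before $v$, and on $X_v=1$. Then $v$ has no marked proper ancestor, and it is marked with probability
\[
\frac{1/N}{1/N+(1-1/N)/N}\ge\frac12 .
\]
So the expected number of accepted offers of value $1$ is at most twice the expected number of accepted marked offers of value $1$. A path contains at most one marked node of value $1$. Hence $r^*\le1+2=3$. \qed

\section{The robust recursion}\label{sec:dp}

\subsection{Proof of Theorem \ref{thm:dp}}

We first recall when a function $\psi:[0,\infty)\to[0,\infty)$ is the surplus function of a single distribution. Suppose that $\psi$ is convex, tends to $0$, and satisfies $\psi(t)\ge\psi(0)-t$. Then its right derivative lies in $[-1,0]$, and $\Pr(Y>t)=-\psi'_+(t)$ defines a nonnegative random variable with $\E[(Y-t)^+]=\psi(t)$.

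\medskip\noindent\emph{Lower bound.}
If all $\varphi_i$ are convex, they are of this form. Then (R1) and \eqref{eq:ea} give $\rdp\ge\alpha(\F)\EA(\varphi)\ge\alpha(\F)\rpr$.

In general, let
\[
g_i(t)=\int_1^\infty\frac{\varphi_i(zt)}{z^2}\,\mathrm{d}z=\int_0^\infty\Big(1-\frac ta\Big)^+\big(-\varphi_i'(a)\big)\,\mathrm{d}a .
\]
The second expression follows from $\varphi_i(t)=\int_t^\infty(-\varphi_i'(a))\,\mathrm{d}a$ and Fubini's theorem, and shows that $g_i$ is convex. The first shows that $g_i\le\varphi_i$. Hence $\psi_i(t)=\max\{g_i(t),\varphi_i(0)-t\}$ is the surplus function of a distribution, and $g_i\le\psi_i\le\varphi_i$. This distribution need not belong to $\cP_i$, but (R1) still gives $\rdp\ge\alpha(\F)\EA(\psi)$.

Fix $t\in\R^n_{\ge0}$. By \eqref{eq:ea}, we have $\rpr\le zf(t)+\sum_i\varphi_i(zt_i)$ for every $z\ge1$. Integrating against $z^{-2}\,\mathrm{d}z$ over $[1,e]$ yields
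\[
(1-1/e)\,\rpr\le f(t)+\sum_ig_i(t_i)\le f(t)+\sum_i\psi_i(t_i).
\]
Thus $\EA(\psi)\ge(1-1/e)\rpr$, which proves the lower bound.

\medskip\noindent\emph{Upper bound.}
Let $\Q$ be any profile, with surplus functions $\psi_i$. Let $\cP_i$ consist, for all $c\ge0$, of the distribution of $c$ plus a spike of mean $\psi_i(c)$. Taking $c=t$ shows that $\varphi_i(t)\le\psi_i(t)$. By (R1), $\rdp$ is at most the optimal online payoff for $\Q$. By \eqref{eq:spike}, $\rpr\ge(1-\epsilon)^n\EA(\psi)$. Letting $\epsilon\to0$ and taking the infimum over $\Q$ gives $\beta(\F)\le\alpha(\F)$.

\medskip\noindent\emph{Sharpness.}
If all sets are feasible, then $\alpha(\F)=\beta(\F)=1$. For $k$ items, Alaei \cite{Alaei} proved that $\alpha(\F)\ge1-1/\sqrt{k+3}$ for every $n$. By Theorem \ref{thm:matroid}(ii), whose proof below does not use the present theorem, $\beta(\F)\le1-1/e+o(1)$ as $n\to\infty$. Letting $k$ grow shows that the factor $1-1/e$ is optimal. \qed

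\subsection{Proof of Theorem \ref{thm:mvs}}

Write $a=\mu-\sigma^2/(L-\mu)$ and $a'=\mu+\sigma^2/\mu$. By the moment bound of Cox \cite{Cox}, in the form given in \cite[Lemma 4.1]{KvL}, the worst-case surplus for $\cP(\mu,\sigma^2,L)$ is
\[
\varphi(t)=\begin{cases}\mu-t,&0\le t\le a,\\ (\mu/L)(a'-t),&a\le t\le a',\\ 0,&t\ge a'.\end{cases}
\]
This is the surplus function of the distribution with mass $\mu/L$ at $a'$ and the remaining mass at $a$. In particular it is convex, as claimed in Section \ref{sec:results}.

\medskip\noindent\emph{The recursion.}
In our instance, (R1) shows that $\rdp$ is the optimal online payoff when each offer equals $s+1$ with probability $1/s^2$, and equals $a\le1$ otherwise. The low values contribute at most $s$. The first acceptance fixes the block, and the expected number of high values still to come in that block is at most $1$. Hence $\rdp\le s+2(s+1)$.

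\medskip\noindent\emph{The prophet.}
Fix any profile. Let $Y_i=X_i^2\,\one[X_i\ge s/2]$ and $Y=\sum_iY_i$. Then
\[
\E[Y_i]\ge\E[X_i^2]-\tfrac s2\,\E[X_i]\ge s/2,
\]
so $\E[Y]\ge s^4/2$. Since $Y_i\le s^4$, we have $\mathrm{Var}(Y)\le s^4\,\E[Y]\le2(\E[Y])^2$. By the Paley--Zygmund inequality, $Y\ge s^4/4$ with probability at least $1/12$.

On this event some block has $\sum Y_i\ge s^3/4$. If that block contains $s$ offers of value at least $s/2$, the prophet obtains at least $s^2/2$. Otherwise the prophet can take all such offers, and their sum is at least $(\sum Y_i)^{1/2}\ge s^{3/2}/2$. Hence $\rpr\ge s^{3/2}/24$. The bound on $r^*/\rdp$ now follows from Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:matroid}}

By (R2), for the lower bounds it suffices to give policies that work against an adaptive nature. Both policies use thresholds, and we split each accepted value into the threshold and the surplus above it. If offer $i$ faces threshold $t$, its expected surplus given the history is at least $\varphi_i(t)$.

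\medskip\noindent\emph{Matroids.}
We follow the decomposition of \cite{KP}. Write $\varphi_S=\sum_{i\in S}\varphi_i$, and let $\rk$ be the rank function. Let $t_1\ge0$ be the least number such that $\varphi_S(t_1)\le t_1\rk(S)$ for all $S$. By continuity, equality holds for some nonempty set. Let $S_1$ be an inclusion-maximal such set. It is a flat, so contracting it leaves a matroid without loops. Every $S$ disjoint from $S_1$ satisfies
\[
\varphi_S(t_1)=\varphi_{S\cup S_1}(t_1)-\varphi_{S_1}(t_1)\le t_1\big(\rk(S\cup S_1)-\rk(S_1)\big).
\]
Repeating the construction in the contracted matroid therefore gives a partition $S_1,S_2,\dots$ of $[n]$ with thresholds $t_1\ge t_2\ge\cdots$. Let $\mathcal M_j$ be the minor on $S_j$ obtained by contracting the earlier parts, and let $\rk_j$ be its rank function. Then
\begin{equation}\label{eq:tight}
\varphi_S(t_j)\le t_j\rk_j(S)\quad\text{for all }S\subseteq S_j,\quad\text{with equality for }S=S_j .
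\end{equation}

Put $U=\sum_jt_j\rk_j(S_j)=\sum_j\varphi_{S_j}(t_j)$. By the greedy algorithm, the vector that equals $t_j$ on each $S_j$ has $f$-value $U$. So \eqref{eq:ea} gives $\rpr\le2U$.

The seller accepts $i\in S_j$ if $X_i\ge t_j$ and the accepted part of $S_j$ stays independent in $\mathcal M_j$. The accepted set is then independent in the original matroid. Let $A_j$ be the final accepted part of $S_j$, and let $K_j$ be its span in $\mathcal M_j$. Every offer in $S_j\setminus K_j$ could be added when it arrived. The expected payoff is thus at least
\[
\E\sum_j\big(t_j|A_j|+\varphi_{S_j\setminus K_j}(t_j)\big)\ge\sum_j\varphi_{S_j}(t_j)=U,
\]
where we applied \eqref{eq:tight} to $K_j$. The constant $1/2$ is optimal already for one item with known distributions.

\medskip\noindent\emph{Lower bound for $k$ items.}
Scale so that $\rpr=1$. By \eqref{eq:ea}, $\sum_i\varphi_i(t)\ge1-kt$ for all $t\ge0$. For $j=1,\dots,k+1$ let
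\[
t_j=\frac1k\Big(\frac k{k+1}\Big)^{k+1-j},
\]
and use threshold $t_j$ for the $j$-th item. Then $t_1+\dots+t_j=k(t_{j+1}-t_1)$.

If $j<k$ items are sold in the end, every offer has faced a threshold of at most $t_{j+1}$. The thresholds collected and the conditional expected surpluses then sum to at least
\[
k(t_{j+1}-t_1)+(1-kt_{j+1})=1-kt_1 .
\]
If all $k$ items are sold, the thresholds alone sum to $1-kt_1$. Hence $\rdp\ge1-kt_1=1-(k/(k+1))^k$.

\medskip\noindent\emph{Upper bounds for $k$ items.}
Let $\cP_i$ consist of the constant $i/(kn)$ and a spike of mean $1/n$. If a profile has fewer than $k$ constants, it has at least $n-k+1$ spikes. Otherwise, let $i$ be the $k$-th largest index of a constant. The $k$ largest constants then sum to at least $i/n$, and there are at least $n-i-k+1$ spikes. In both cases \eqref{eq:spike} applies, and we get
\[
\rpr\ge(1-\epsilon)^n\,\frac{n-k+1}n .
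\]
With $\epsilon=1/n^2$ this bound tends to $1$ as $n\to\infty$.

The threshold policy of \eqref{eq:dp} is deterministic and guarantees $\rdp$. Let $v_1<\dots<v_m$, with $m\le k$, be the values it accepts when all offers are constants. Put
\[
u_j=1+1/n-\rdp+v_1+\dots+v_j,\qquad j=0,\dots,m .
\]
The all-constant profile shows that $u_m\ge1$. If nature switches to spikes from the offer of value $v_j$ onwards, the payoff is at most $v_1+\dots+v_{j-1}+1+1/n-kv_j$. Hence $kv_j\le u_{j-1}$, that is, $u_j\le(1+1/k)u_{j-1}$. It follows that $u_0\ge(k/(k+1))^k$, and so
\[
\rdp\le1-\Big(\frac k{k+1}\Big)^k+\frac1n .
\]

Finally, consider any randomized policy. Let $z_i$ be the probability that it accepts offer $i$ when all offers are constants, so that $\sum_iz_i\le k$. Nature draws $\theta\in[0,1]$ with $\Pr(\theta\ge u)=\min\{1,1/(eu)\}$ for $0<u\le1$, which gives $\E[\theta]=2/e$. It uses constants for $i\le\theta n$ and spikes afterwards. The expected payoff is at most
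\[
\sum_i\frac{i}{kn}\,z_i\Pr(\theta\ge i/n)+1-\E[\theta]+\frac1n\ \le\ \frac1e+1-\frac2e+\frac1n .
\]
Hence $r^*\le1-1/e+1/n$. \qed

\end{document}
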